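# A Short Convergence Proof for AP-Loss Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. train object detectors on the Average-Precision loss (AP-loss) with an error-driven update. Their main theorem states that this update stops after finitely many steps for a linear model on linearly separable data. Their proof compares a lower and an upper bound on the growth of the weights, each obtained by estimating the rank-dependent coefficients of the update. This paper gives a proof that needs neither estimate. The update takes only finitely many values, so a single rescaling of the separator serves for all of them, and one expansion of a square, as in Ridgway's analysis of the perceptron, finishes the argument. The proof is self-contained and covers every initialization and every order of the samples. As a complement, the same expansion gives a step bound that is independent of the number of negative boxes and tight up to a constant factor.

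## 1 Introduction

One-stage object detectors score a large number of candidate boxes, nearly all of which are background. To handle this imbalance, Chen et al. [1], [2] ask the detector to rank positive boxes above negative ones, and measure its error by the AP-loss. This loss is piecewise constant, so they replace its gradient with an error-driven update. Their central guarantee [1, Proposition 1] is finite convergence in the linear, separable case.

The update looks harder to analyze than that of the perceptron. One step adds the feature differences of all misordered pairs in a sample, with coefficients that depend on the entire current ranking. Both the length and the direction of the step therefore vary with the weights, even on a fixed sample.

### 1.1 Existing handling of convergence

There are two established ways to treat such a step.

1. **Two growth rates.** The proof in [1], [2] follows Novikoff [3]. A lower bound on the coefficients shows that the weights grow at least linearly along a separator. An upper bound on the update shows that their squared norm grows at most linearly. The Cauchy–Schwarz inequality then limits the number of steps.

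2. **One distance.** For the perceptron, Ridgway [4] (see [5, Section 2]) showed that the distance to a suitably scaled separator decreases. Bauschke and Tung [6] recently extended this argument to convex inequalities and variable step sizes. Treating the AP update as a step of variable size removes the comparison of growth rates, but the step size must still be bounded from both sides.

### 1.2 Contributions of this work

We observe that the step need not be treated as variable. Every non-zero coefficient is the reciprocal of a rank, so only finitely many update vectors are possible. Each of them has a non-positive inner product with the weights that produced it, and a positive inner product with the separator. A run of the algorithm is thus a sequence of ordinary unit-step perceptron corrections on a fixed, finite, separable set of vectors. The contributions are as follows:

- We prove the full convergence theorem from this finiteness, two signs and one expansion of a square. No convergence result or lemma is quoted. The complete proof is Appendix A1.
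- Separately, we sharpen the step bound that follows from [1], and extend it to the piecewise step function used in practice.
- We show by an example that the sharpened bound for the original update has the right order.

## 2 Related Work

**Perceptron convergence:** The squared distance to a rescaled separator is Ridgway's device [4], [5], and we claim no new proof of the classical perceptron theorem. The closest recent work is [6], where a step of size $\alpha$ lowers the squared distance to a strictly feasible point by at least $\alpha(2\sigma-\alpha L^2)$. Here $\sigma$ is the slack of that point and $L$ bounds the subgradients. The one-step inequality in Appendix A2 has the same form. Our addition is the finiteness observation, which makes every estimate specific to the AP-loss unnecessary for convergence. We are not aware of its earlier use for this algorithm.

**Perceptron-like ranking algorithms:** Crammer and Singer [7] distribute a ranking loss over misordered pairs and bound the cumulative loss under a margin condition. Appendix A2 is close in spirit to their analysis. Chaudhuri and Tewari [8] bound the cumulative AP-induced loss of two other perceptron-like updates, in one case independently of the length of the list. Oksuz et al. [9] extend the error-driven update to further detection losses.

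## 3 Method

We first recall the loss and the algorithm of [1], and then state the results. The proofs are in the appendices.

### 3.1 Ranking Task and AP-Loss

The training set consists of finitely many samples. Each sample has at most $M$ boxes, divided into a non-empty positive set $\mathcal P$ and a negative set $\mathcal N$. Box $k$ has a feature vector $f_k\in\mathbb R^d$ and a score $s_k$. We suppress the index of the sample.

Write $x_{ij}=s_j-s_i$. Let $H(x)=1$ for $x\ge 0$ and $H(x)=0$ otherwise. For $i\in\mathcal P$ and $j\in\mathcal N$, define

$$
L_{ij}=\frac{H(x_{ij})}{1+\sum_{k\in\mathcal P\cup\mathcal N,\,k\ne i}H(x_{ik})},
\qquad
\mathcal L_{AP}=\frac1{|\mathcal P|}\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}L_{ij}.
\tag{1}
$$

The pair $(i,j)$ is *misordered* if $s_i\le s_j$. A sample is *in error* if it has a misordered pair, or equivalently if $\mathcal L_{AP}>0$.

### 3.2 Optimization Algorithm

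The model is *linear* if $s_k=\langle\theta,f_k\rangle$, where $\theta\in\mathbb R^d$ is the weight vector. In this case the algorithm of [1] starts from some $\theta^{(0)}$ and proceeds as follows. If no sample is in error at $\theta^{(t)}$, it stops. Otherwise it selects a sample in error, evaluates (1) on it, and sets

$$
\theta^{(t+1)}=\theta^{(t)}+g^{(t)},
\qquad
g^{(t)}=\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}L_{ij}\,(f_i-f_j).
\tag{2}
$$

The selection is random in [1]. Here it may be arbitrary.

The training set is *linearly separable* if some $\theta^*$ satisfies

$$
\langle\theta^*,f_i-f_j\rangle>0
\quad\text{for all } i\in\mathcal P,\ j\in\mathcal N \text{ in every sample.}
\tag{3}
$$

Since there are finitely many pairs, this is equivalent to the positive-margin assumption of [1].

### 3.3 Analyses

#### 3.3.1 Convergence

**Proposition 1** (Chen et al. [1])**.** *Suppose that*

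*(1) the model is linear, and*

*(2) the training set is linearly separable.*

*Then, from any $\theta^{(0)}$, the algorithm stops after finitely many steps, with zero AP-loss on every sample. The number of steps has a bound that does not depend on the order of selection.*

The proof is given in Appendix A1. It does not depend on the two complements below.

#### 3.3.2 Number of Steps

Normalize $\|\theta^*\|=1$. Choose $p$, $\gamma>0$ and $R>0$ so that, in every sample,

$$
|\mathcal P|\le p,\qquad
\langle\theta^*,f_i-f_j\rangle\ge\gamma,\qquad
\|f_i-f_j\|\le R
\qquad(i\in\mathcal P,\ j\in\mathcal N).
\tag{4}
$$

We also allow $H$ to be replaced, in both the numerator and the denominator of $L_{ij}$, by any function $h:\mathbb R\to[0,1]$ that satisfies, for some $\delta\ge0$,

$$
h(x)=0\ \text{ for } x<-\delta,\qquad h(x)\ge\tfrac12\ \text{ for } x\ge0.
\tag{5}
$$

This includes $H$ itself, with $\delta=0$, and the piecewise step function of [1, Section 3.4.2]. Updates are still made only on samples that have a misordered pair.

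**Proposition 2.** *For a linear model satisfying (4) and (5), the number of steps $T$ obeys*

$$
T\le\frac{2\,\|\theta^{(0)}-u\|^2}{R^2},
\qquad\text{where } u=\frac{2\delta+(p+1)R^2}{2\gamma}\,\theta^*.
$$

*In particular, for $h=H$ and $\theta^{(0)}=0$,*

$$
T\le\frac{(p+1)^2R^2}{2\gamma^2}.
\tag{6}
$$

The proof is given in Appendix A2. For comparison, the constants in the proof of [1] give $M^4R^2/\gamma^2$. Samples without negative boxes can be discarded, so we may take $p+1\le M$, and (6) is then always smaller. Moreover, (6) does not involve the number of negative boxes, which is the large quantity in detection. Appendix A3 shows that (6) is tight up to a constant factor.

### 3.4 Details of the Training Algorithm

Appendix A1 uses only four properties of the coefficients in (2). They are non-negative, they vanish when $s_i>s_j$, they are not all zero, and they come from a fixed finite set. The same proof therefore covers the following variants of the update with $H$.

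**Ties:** Ties may be broken arbitrarily instead of being counted as errors. Then $H(x_{ik})$ becomes the indicator that $k$ is ranked above $i$, and a sample is in error when some $L_{ij}>0$.

**Learning rate and normalization:** The update may be multiplied by a fixed positive learning rate, or divided by $|\mathcal P|$.

**Interpolated AP:** The interpolation in [1, Algorithm 1] multiplies some rows of $(L_{ij})$ by a ratio of two row sums, and such ratios take finitely many values. It leaves unchanged the row of a lowest-scored positive box, which is non-zero whenever the sample is in error.

## 4 Comparison of Proofs

The table lists what each route to Proposition 1 has to establish. The middle column is the adaptation of the variable-step argument of [6], whose estimates appear in Appendix A2.

| | Growth rates [1] | Distance, variable steps | Appendix A1 |
|---|---|---|---|
| Quantities followed along the run | 2 | 1 | 1 |
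| Lower estimate of the coefficients | yes | yes | no |
| Upper estimate of the update norm | yes | yes | no |
| Computation with margin and radius | yes | yes | no |
| Comparison of two growth rates | yes | no | no |
| Adjustment for $\theta^{(0)}\ne0$ | yes | no | no |

The omitted estimates are all replaced by one fact, which can be read off (1): each $L_{ij}$ belongs to $\{0,\frac12,\dots,\frac1M\}$.

## 5 Conclusion

The error-driven update for the AP-loss takes finitely many values. Once this is noticed, Ridgway's distance argument proves the convergence theorem of Chen et al. in a few lines, with no estimate of the ranking coefficients. Estimates are needed only to express the number of steps through the margin, and they then give the tight order $p^2R^2/\gamma^2$. The separate analysis of inseparable data in [1] is not revisited here.

## A1. Convergence Proof

Let $G$ be the set of update vectors that (2) can produce, over all weights and all samples in error. There are finitely many samples, and each $L_{ij}$ lies in $\{0,\frac12,\dots,\frac1M\}$. Hence $G$ is finite.

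Each update is a non-empty sum of positive multiples of vectors $f_i-f_j$ with $s_i\le s_j$. Therefore $\langle\theta^{(t)},g^{(t)}\rangle\le0$ at every step, and (3) gives $\langle\theta^*,g\rangle>0$ for every $g\in G$. Since $G$ is finite, a sufficiently large multiple $u$ of $\theta^*$ satisfies

$$
2\langle u,g\rangle\ge\|g\|^2+1\qquad\text{for all } g\in G.
$$

At every step we then have

$$
\|\theta^{(t+1)}-u\|^2-\|\theta^{(t)}-u\|^2
=\underbrace{2\langle\theta^{(t)},g^{(t)}\rangle}_{\le\,0}
+\underbrace{\|g^{(t)}\|^2-2\langle u,g^{(t)}\rangle}_{\le\,-1}
\le-1.
\tag{7}
$$

A squared norm is non-negative, so the algorithm stops after at most $\|\theta^{(0)}-u\|^2$ steps. At that point no sample is in error. ∎

## A2. Bound on the Number of Steps

We prove Proposition 2. Consider one step, with weights $\theta$ and update $g$, and write

$$
w=\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}L_{ij}=\sum_{i\in\mathcal P}\frac{a_i}{a_i+b_i},
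\qquad
a_i=\sum_{j\in\mathcal N}h(x_{ij}),
\qquad
b_i=1+\sum_{k\in\mathcal P\setminus\{i\}}h(x_{ik}).
$$

We have $1\le b_i\le p$ for every $i$, and a misordered pair gives $a_i\ge\frac12$ for some $i$. Thus $\frac1{2p+1}\le w\le p$. The concave function $w(p+1-w)$ is at least $\frac12$ at both ends of this interval, and hence throughout it.

By (5), $L_{ij}>0$ implies $\langle\theta,f_i-f_j\rangle\le\delta$. Together with (4) and the definition of $u$ in Proposition 2, this gives

$$
\langle\theta,g\rangle\le\delta w,\qquad
\|g\|\le Rw,\qquad
2\langle u,g\rangle\ge\bigl(2\delta+(p+1)R^2\bigr)w.
$$

Expanding the square as in (7), we obtain

$$
\|\theta+g-u\|^2-\|\theta-u\|^2\le-R^2\,w\,(p+1-w)\le-\frac{R^2}{2}.
$$

Summing over the steps yields $TR^2/2\le\|\theta^{(0)}-u\|^2$. ∎

## A3. An Example Matching the Bound

Fix integers $p,n\ge1$, take $h=H$, and let $e_1,e_1',\dots,e_n,e_n'$ be orthonormal. For each $k\le n$, form two samples:

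- $A_k$ has $p$ positive boxes with feature $e_k$, and $p$ negative boxes with feature $0$.
- $B_k$ has $p-1$ positive boxes with feature $e_k$, one positive box with feature $e_k'-e_k$, and one negative box with feature $0$.

The unit vector $\theta^*=(5n)^{-1/2}\sum_k(e_k+2e_k')$ satisfies (4) with $\gamma^2=1/(5n)$ and $R^2=2$. Thus $R^2/\gamma^2=10n$.

Start from $\theta^{(0)}=0$ and treat $k=1,\dots,n$ in turn. The samples $A_k$ and $B_k$ read and change only the coordinates $(\alpha,\beta)$ of $\theta$ along $(e_k,e_k')$.

First select $A_k$. All its scores are $0$, so every $L_{ij}$ equals $1/(2p)$, and the update gives $(\alpha,\beta)=(p/2,0)$.

Then select $B_k$ repeatedly. As long as $\beta\le p/4\le\alpha$, the boxes with feature $e_k$ have positive score, and the remaining positive box has score $\beta-\alpha\le0$. There is then exactly one misordered pair, and its coefficient is $1/(p+1)$. After $m$ such updates,

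$$
(\alpha,\beta)=\Bigl(\frac p2-\frac m{p+1},\ \frac m{p+1}\Bigr).
$$

Another such update is therefore available whenever $m\le p(p+1)/4$, so $B_k$ can be selected more than $p(p+1)/4$ times. Summing over $k$, this run has

$$
T>\frac{n\,p(p+1)}4=\frac{p(p+1)}{40}\cdot\frac{R^2}{\gamma^2},
$$

which is within a factor of $40$ of (6). ∎
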